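# Point-identifying sample selection models with no excluded variable and no continuous covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric selection models without an exclusion restriction are known to be point identified when one covariate is continuous and selection is nonlinear. We ask what remains when every covariate is discrete and the errors are independent of the covariates but otherwise unrestricted. If the true outcome error has a thin tail that selection does not screen out, the slope is point identified whenever no linear index ranks the covariate cells by their selection probabilities. Three cells can suffice, and for correlated Gaussian errors the condition is also necessary. We then find the smallest diameter of a confidence set that is valid for every error law. At Gaussian errors with correlation $\rho$, it is $n^{-\rho^2/(1+\rho^2)+o(1)}$. In typical designs with $N$ cells and a root-$n$ first stage, it is at most of order $n^{-1/2}+(nN)^{-1/3}+N^{-2}$ at every error law, and this bound is sharp. With many cells, the Gaussian rate has a phase transition at $\rho^2=1/2$. One procedure with finite-sample coverage attains all these rates up to an iterated logarithm.

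## 1. Introduction

Wages are observed only for people who work, and a variable that moves employment without moving wages is hard to find. Much recent work therefore studies the model of Heckman (1979) with neither an exclusion restriction nor normal errors. We write it as
$$
Y^*=X\beta+V,\qquad D=\mathbf 1[U\le p(X)],\qquad Y=D\cdot Y^*,\tag{1.1}
$$
where $X$ is a row vector of $d$ covariates, $U$ is uniform on $(0,1)$, and the intercept is absorbed in $V$.

Lee (2009) bounds treatment effects under monotone selection. Honoré and Hu (2020) (HH henceforth) characterize the identified set for $\beta$ under independent errors and a linear selection index. Building on Escanciano, Jacho-Chávez and Lewbel (2016), Kim and Lee (2025) (KL henceforth) show that a nonlinear $p$ restores point identification and $\sqrt n$-estimation, provided that one covariate is continuous. Pan and Zhang (2024) use a similar strategy, and Kim (2026) treats multilayered selection.

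Continuity supplies distinct covariate values with exactly the same selection probability. With discrete covariates such ties are accidental, and KL suggest returning to bounds. Yet the continuous covariates in their application are age and experience from the Current Population Survey, which records age in whole years. How continuous does a covariate have to be?

We give three answers. First, identification need not require any continuity. Under a condition on one tail of the true error law, it is enough that the *ranking* of the cells by $p$ is nonlinear. Second, discreteness slows estimation. With fixed cells and correlated Gaussian errors, we find the best diameter of a distribution-free confidence set up to constants. Third, in typical designs about $\sqrt n$ cells restore the rate $n^{-1/2}$ at every error law, and fewer do not in general.

Two earlier results are closest to ours. HH observe that, with a binary regressor and correlated normal errors, the true coefficient is an endpoint of their identified set. We extend this observation to a nonparametric class of laws and combine it across cells. D'Haultfœuille and Maurel (2013) identify $\beta$ from thin tails by assuming that selection ceases to depend on the covariates as the outcome grows. D'Haultfœuille, Maurel and Zhang (2018) derive an estimator from that assumption, with a polynomial rate under Gaussian dependence.

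Our tail argument, and the bias–variance calculation in our fixed-cell upper bound, are in the spirit of these last two papers. The difference is that we impose no tail restriction on competing explanations of the data. The nonlinear ranking excludes them, and our confidence sets remain valid when the tail condition fails. Our lower bounds likewise concern the model with an unrestricted error law, whereas Song (2026) studies minimax estimation within the Gaussian model.

Several tools are borrowed. Comparing observations with nearly equal selection probabilities goes back to Ahn and Powell (1993). Our test is a variance-weighted comparison of nested distributions, related to Armstrong (2014) and Kitagawa (2015). Bounding the size of a uniformly valid confidence set at a single law follows Low (1997).

Section 2 establishes identification. Section 3 constructs the confidence set and treats a fixed number of cells. Section 4 lets that number grow, and Section 5 closes. All proofs are in the Appendix.

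## 2. The selection model with discrete covariates

**Assumption 2.1.** (i) Model (1.1) holds, with $(U,V)$ independent of $X$. (ii) $X$ takes $N$ values $x_1,\dots,x_N$, called cells. They are labelled so that $p_j:=p(x_j)$ satisfies $0<p_1\le\dots\le p_N<1$.

This is the HH model without the linear selection index. KL assume only that $E[V\mid X,D=1]$ is a function of $p(X)$. That restriction has no content when the $p_j$ are distinct, which is why we use independence.

A *structure* consists of $\beta$, $p$ and the *error law* of $(U,V)$. The identified set $\Theta$ collects the slopes of all structures that satisfy Assumption 2.1 and generate the observed distribution. The following description is essentially that of HH.

**Lemma 2.1.** *Let $F_1\le\dots\le F_N$ be measures on $\mathbb R$ with masses $p_1,\dots,p_N$. Then some error law has $P(V\in\cdot\,,U\le p_j)=F_j$ for all $j$. Hence $b\in\Theta$ if and only if the measures $P(Y-x_jb\in\cdot\,,D=1\mid X=x_j)$ are nondecreasing in $j$.*

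Define the cone
$$
\mathcal K:=\{\theta\in\mathbb R^d:\ x_j\theta\le x_l\theta\text{ whenever }p_j\le p_l\}.
$$
We call the ranking of the cells *nonlinear* if $\mathcal K=\{0\}$. This can be checked by linear programming.

**Assumption 2.2.** The true error law satisfies (i) $E[e^{uV}]<\infty$ for all $u>0$, and (ii) $P(V>v,\,U\le p_1)\ge\pi P(V>v)$ for some $\pi>0$ and all $v$.

Part (ii) says that people with very high outcomes participate with probability bounded away from zero. It holds with $\pi=p_1$ whenever $V$ and $-U$ are positively quadrant dependent. The assumption describes the true law only. The set $\Theta$ is still computed over all error laws.

**Proposition 2.1.** *Let Assumptions 2.1 and 2.2 hold. Then $\Theta\subset\beta-\mathcal K$. If Assumption 2.2 holds for $-V$ instead, then $\Theta\subset\beta+\mathcal K$. In either case, a nonlinear ranking point-identifies $\beta$.*

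A scalar covariate with three values suffices if participation peaks at the middle one. As a second example, take dummies for gender and marriage. If marriage raises participation among men and lowers it among women, the marriage coefficient is identified. If, in addition, some female cell ranks above some male cell and conversely, the gender coefficient is identified too.

We say that the errors are *Gaussian with correlation $\rho$* if $(V,-\Phi^{-1}(U))$ is standard bivariate normal with that correlation. Here $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\bar\Phi:=1-\Phi$. The location and scale of $V$ affect only constants below.

**Proposition 2.2.** *Let Assumption 2.1 hold, and let the true errors be Gaussian with $0<|\rho|<1$. Then $\Theta=\{\beta\}$ if and only if the ranking is nonlinear.*

A linear selection index never produces a nonlinear ranking. Thus, for data generated by these errors, it is the linear index rather than discreteness that leaves HH with bounds.

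**Remark 2.1.** (Thin tails) Assumption 2.2(i) cannot be dropped. Let $V$ be standard logistic and independent of $U$, and let the $p_j$ be distinct. A shift by $t$ changes the logistic density by a factor between $e^{-|t|}$ and $e^{|t|}$. By Lemma 2.1, $\Theta$ then contains a ball around $\beta$.

## 3. The confidence sets

A researcher may be unwilling to rely on a tail condition. We therefore require coverage at every error law, and ask how small a confidence set can be at a given one. Fix $0<\alpha\le1/8$.

**Assumption 3.1.** (i) We observe $n$ i.i.d. draws of $(Y,D,X)$, with $X$ uniform on the cells. (ii) The vector $p$ is known to lie in a set $\mathcal P$. An independent sample of $(X,D)$ gives $\hat p$ such that, for every $p\in\mathcal P$,
$$
\max_j|\hat p_j-p_j|\le e_n:=C_0n^{-1/2}
$$
with probability at least $1-\alpha/2$, where $C_0\ge1$ is a constant.

Known unequal cell probabilities of order $1/N$ reduce to (i) by random thinning. For fixed $N$, (ii) holds with $p$ unrestricted, by sample splitting and cell frequencies. For large $N$ it calls for a root-$n$ first stage, such as the fixed-dimensional probit that KL implement. All our lower bounds hold even when $p$ is known.

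Call a confidence set *honest* if it covers the slope with probability at least $1-\alpha$ under every structure with $p\in\mathcal P$. The best median diameter at the true structure is
$$
R_n:=\inf\{r:\ P(\operatorname{diam}S\le r)\ge1/2\text{ for some honest set }S\}.
$$
This benchmark allows $S$ to be tailored to the true structure. The following set is not tailored.

Fix a collection of $M$ *blocks*, which are sets of cells. For fixed $N$, the blocks are the single cells. In Section 4, each block consists of the cells in a half-open dyadic cube with side between $1/\log n$ and $1$. Put $J:=1+\log_2n$ and $q_n^2:=4\log(4M^2J^2/\alpha)$. In both cases $q_n^2\asymp\log\log n$.

**Step 1.** For each ordered pair $(B,B')$ of disjoint blocks and each $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge1/n$, choose a largest set $E$ of disjoint pairs $(j,l)\in B\times B'$ satisfying
$$
2e_n\le\hat p_l-\hat p_j\le2\Delta .
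$$
Call $j$ a lower cell and $l$ an upper cell of $E$.

**Step 2.** Let $L_E(b,v)$ and $L'_E(b,v)$ count the selected observations with $Y-Xb>v$ in the lower and upper cells, respectively. Reject $b$ if
$$
\sqrt{L_E(b,v)}-\sqrt{L'_E(b,v)}>q_n
$$
for some $E$ and $v$, or if the same occurs with $Xb-Y$ in place of $Y-Xb$. Let $\hat S_n$ be the set of values not rejected.

The test asks whether cells that participate less produce more extreme residuals, which Lemma 2.1 forbids at the true slope.

**Proposition 3.1** (Coverage). *Under Assumptions 2.1 and 3.1, $\hat S_n$ is honest for every $n$. Suppose also that the cells are fixed, the $p_j$ are distinct, the ranking is nonlinear, and Assumption 2.2 holds for $V$ or $-V$. Then the median diameter of $\hat S_n$ tends to zero.*

Write $z_j:=\Phi^{-1}(p_j)$. For a nonlinear ranking, let $k$ be the largest index such that the cells $k,\dots,N$ alone still have a nonlinear ranking.

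**Proposition 3.2** (Fixed cells). *Let Assumptions 2.1 and 3.1 hold with fixed cells, distinct $p_j$ and a nonlinear ranking. Let the true errors be Gaussian with $0<|\rho|<1$, and put $a:=\rho^2/(1+\rho^2)$. Then, as $n\to\infty$,*
$$
R_n\asymp n^{-a}(\log n)^{3a/2-1}\exp\Big\{-z_k\frac{\sqrt{1-\rho^2}}{1+\rho^2}\sqrt{2a\log n}\Big\}.\tag{3.1}
$$
*The median diameter of $\hat S_n$ obeys the same upper bound with $n/\log\log n$ in place of $n$.*

Stronger selection on unobservables makes inference more precise. The exponent rises from $0$ to $1/2$ as $|\rho|$ rises from $0$ to $1$. At the value $\rho=0.75$ used in KL's simulations, it is $0.36$. The reason is that nearly everyone in one tail participates, so the measures in Lemma 2.1 nearly coincide there and leave little room for a shift.

## 4. From discrete to continuous covariates

With many cells, near ties in $p$ provide a second source of information. Exact ties or unusually regular spacings can occur in special designs, so we study typical ones.

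**Assumption 4.1.** One of the following holds.

(i) *Grid.* The cells are $\{1/m,2/m,\dots,1\}^d$ with $d\ge2$, so $N=m^d$. Also $p(x)=\Phi(z(x))$, where $z$ is a polynomial of fixed degree at least three. Its full coefficient vector is drawn from a fixed bounded density with compact support.

(ii) *Random support.* The function $p$ is fixed, and the cells are independent copies of a bounded random vector $\tilde X$. The variable $p(\tilde X)$ has a bounded density with compact support in $(0,1)$, and $E[\operatorname{Var}(\tilde X\mid p(\tilde X))]$ is positive definite.

Case (i) describes integer-valued covariates with a polynomial probit. Case (ii) describes covariates that vary across $N$ markets, under KL's rank condition. The design is drawn once and then held fixed, and $R_n$ is computed given the design. We take $C_0$ to depend on neither $N$ nor the design.

**Proposition 4.1** (Any error law). *Let Assumptions 2.1, 3.1 and 4.1 hold. For every error law and $\varepsilon>0$, there is $C$ such that, for all $n,N\ge C$,*
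$$
R_n\le C\{n^{-1/2}+(nN)^{-1/3}+N^{-2}\}
$$
*with probability at least $1-\varepsilon$ over the design. If $V$ is logistic and independent of $U$, the reverse inequality holds in the same sense, with $1/C$ in place of $C$.*

The three terms dominate when $n\le N^2$, when $N^2\le n\le N^5$, and when $n\ge N^5$, respectively. Since $\operatorname{diam}\Theta\le R_n$ for every $n$, the identified set has diameter $O_p(N^{-2})$ with no condition on the tails. It is governed by the smallest gaps between selection probabilities, which have order $N^{-2}$, rather than by the average gap $1/N$.

At Gaussian errors, the tails and the near ties compete. For $0<a<1/2$, define
$$
r_a:=\begin{cases}
n^{-1/2}, & n\le N^2,\\
N^{-1}(N^2/n)^{a}, & n>N^2,\ a\ge1/3,\\
(nN)^{-1/3}, & N^2<n\le N^5,\ a<1/3,\\
N^{-2}(N^5/n)^{a}, & n>N^5,\ a<1/3.
\end{cases}
$$
This quantity is continuous and nonincreasing in $a$.

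**Proposition 4.2** (Gaussian errors). *Let Assumptions 2.1, 3.1 and 4.1 hold, and let the true errors be Gaussian with $0<|\rho|<1$. Fix $\varepsilon>0$ and $0<a'<\rho^2/(1+\rho^2)<a''<1/2$. There is $C$ such that, for all $n,N\ge C$,*
$$
r_{a''}/C\le R_n\le Cr_{a'}
$$
*with probability at least $1-\varepsilon$ over the design. The upper bounds here and in Proposition 4.1 also hold for the median diameter of $\hat S_n$, with $n/\log\log n$ in place of $n$.*

The rate $n^{-1/2}$ is therefore available exactly when $N\gtrsim\sqrt n$. With fewer cells, the behaviour changes at $\rho^2=1/2$. Above that value, the information comes from the tails of all the cells. Below it, the information comes from a shrinking fraction of nearly tied cells, and the rate is a cube root that does not depend on $\rho$ until $n$ reaches $N^5$.

## 5. Concluding remarks

With independent errors, a continuous covariate can be replaced by a nonlinear ranking of finitely many cells, provided that one thin tail of the outcome survives selection. Having many cells buys speed and removes the need for that tail. A researcher need not decide which mechanism is at work, because the same confidence set uses both.

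Our results concern orders of magnitude, and we have not optimized the critical value or studied its numerical performance. Section 4 also relies on a root-$n$ first stage. The case of many cells with entirely unrestricted selection probabilities remains open.

## References

Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58, 3–29.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. *Journal of Econometrics* 181, 92–116.

D'Haultfœuille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29, 213–224.

D'Haultfœuille, X., A. Maurel and Y. Zhang (2018). Extremal quantile regressions for selection models and the black–white wage gap. *Journal of Econometrics* 203, 129–142.

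Escanciano, J. C., D. Jacho-Chávez and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7, 561–589.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–161.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Honoré, B. E. and L. Hu (2020). Selection without exclusion. *Econometrica* 88, 1007–1029.

Kim, D. (2026). Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.

Kim, D. and Y. J. Lee (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353, version of July 2026.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83, 2043–2063.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

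Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

Rudnick, Z. and P. Sarnak (1998). The pair correlation function of fractional parts of polynomials. *Communications in Mathematical Physics* 194, 61–70.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

## Appendix A. Proofs for identification results

Throughout, $c$ and $C$ are positive constants that may change from line to line. Write $\bar G_j(v):=P(V>v,U\le p_j)$, and let $g_j$ be the density of $P(V\in\cdot\,,U\le p_j)$ when it exists. Changing the signs of $Y$, $\beta$ and $V$ exchanges the two tails. We therefore treat only the upper tail, and take $\rho>0$.

**Proof of Lemma 2.1.** Put $F_0=0$ and $p_0=0$. Given $U\in(p_{j-1},p_j]$, draw $V$ from $(F_j-F_{j-1})/(p_j-p_{j-1})$. Given $U>p_N$, set $V=0$. If $p_j=p_{j-1}$, then $F_j=F_{j-1}$, so ties cause no difficulty. This proves the first claim and sufficiency in the second. Necessity holds because the data determine $p$ and the events $\{U\le p_j\}$ are nested. ∎

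**Proof of Proposition 2.1.** For every $t>0$, there is $v$ with
$$
\pi P(V>v)-P(V>v+t)>0.\tag{A.1}
$$
Otherwise $P(V>v+it)\ge\pi^iP(V>v)$ for all $v$ and integers $i\ge1$. This contradicts Assumption 2.2(i) once $\pi e^{ut}>1$.

Let $b\in\Theta$ and $p_j\le p_l$, and put $t=(x_l-x_j)(b-\beta)$. Since $Y-Xb=V-X(b-\beta)$ upon selection, Lemma 2.1 gives
$$
\pi P(V>v)\le\bar G_j(v)\le\bar G_l(v+t)\le P(V>v+t)
$$
for all $v$. By (A.1), $t\le0$. Hence $\beta-b\in\mathcal K$. ∎

For Gaussian errors, $g_j(v)=g(v,z_j)$, where
$$
g(v,z)=\phi(v)\Phi(w),\qquad w=w(v,z):=(z+\rho v)/s,\qquad s:=\sqrt{1-\rho^2}.
$$
With $\mu:=\phi/\Phi$, we have
$$
\partial_z\log g=\mu(w)/s,\qquad\partial_v\log g=-v+\rho\mu(w)/s.\tag{A.2}
$$
The function $\mu$ is positive and decreasing, with $\mu(w)\sim|w|$ at $-\infty$ and $\mu(w)\sim\phi(w)$ at $+\infty$. Hence, for $z$ in a compact interval and any fixed $v_0$,
$$
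|\partial_v\log g|\le C(1+|v|)\ \text{ for all }v,\qquad\partial_z\log g\ge c(1+|v|)\ \text{ for }v\le v_0.\tag{A.3}
$$

**Proof of Proposition 2.2.** Since $\Phi(w)$ increases in $v$, Assumption 2.2 holds with $\pi=p_1$. This gives sufficiency.

For necessity, we claim that for fixed $z<z'$ and all small $u\ge0$,
$$
g(v,z)\le g(v-u,z')\quad\text{for all }v.\tag{A.4}
$$
By (A.2), $g(\cdot,z')$ decreases on $[v_0-1,\infty)$ for some $v_0$. This gives (A.4) for $v\ge v_0$. For $v\le v_0$, (A.3) gives
$$
\log g(v-u,z')-\log g(v,z)\ge\{c(z'-z)-Cu\}(1+|v|)\ge0.
$$

Now take $\theta\in\mathcal K\setminus\{0\}$ and $b=\beta-t\theta$ with $t>0$ small. The residual densities are $g_j(v-tx_j\theta)$. They coincide for tied cells and are otherwise ordered by (A.4). Hence $b\in\Theta$. ∎

## Appendix B. Proofs for Section 3

Call a family $\mathcal E$ of ordered pairs of disjoint blocks *$\eta$-spanning* if, for every $\theta$, some $(B,B')\in\mathcal E$ has $(x_l-x_j)\theta\ge\eta|\theta|$ for all $j\in B$ and $l\in B'$. The first lemma yields all the upper bounds.

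**Lemma B.1.** *Let $\mathcal E$ be $\eta$-spanning, let $\Delta\le1$ be dyadic, and let $K,t,\gamma,\tau>0$ and $v\in\mathbb R$. Suppose that, for each $(B,B')\in\mathcal E$:*

*(a) $B\times B'$ contains at least $K$ disjoint pairs with $4e_n\le p_l-p_j\le\Delta$;*

*(b) every pair in $B\times B'$ with $0\le p_l-p_j\le3\Delta$ satisfies*
$$
\bar G_j(v)\le\tau,\qquad\bar G_j(v)-\bar G_l(v+t)\ge\gamma\sqrt\tau .
$$

*There is $C_1$, depending only on $\alpha$ and $|\mathcal E|$, such that $n\gamma^2K/N\ge C_1$ implies $R_n\le2t/\eta$. If $n\gamma^2K/N\ge C_1q_n^2$, the median diameter of $\hat S_n$ is at most $2t/\eta$.*

We first prove coverage, since the lemma uses the same argument.

**Proof of the coverage claim in Proposition 3.1.** Condition on a first stage with $\max_j|\hat p_j-p_j|\le e_n$. Every matched pair then has $p_j\le p_l$. Fix $E$, and give a selected observation the score $+1$ in a lower cell and $-1$ in an upper cell. By Lemma 2.1 and the uniformity of $X$,
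$$
P(V\in\cdot\,,\text{ score }+1)\le P(V\in\cdot\,,\text{ score }-1).
$$
Conditional on which observations are scored and on their values of $V$, the scores are therefore independent with nonpositive means.

Sort the scored observations by decreasing $V$, breaking ties by sample index. Let $W_r$ be the sum of the first $r$ scores. At the true slope, $\sqrt{L_E}-\sqrt{L'_E}>q$ implies $W_r>q\sqrt r$ for $r=L_E+L'_E$. Hoeffding's (1963) maximal inequality gives
$$
P\big(\max_{r\le r_0}W_r\ge y\big)\le e^{-y^2/(2r_0)}.
$$
A nonrandom threshold $v$ thus leads to rejection with probability at most $e^{-q^2/2}$. Applying the inequality on each range $2^i\le r<2^{i+1}$, the probability of rejection at some $v$ is at most $Je^{-q^2/4}$.

There are at most $2M^2J$ choices of $E$ and tail, and $2M^2J^2e^{-q_n^2/4}=\alpha/2$. The first stage fails with probability at most $\alpha/2$. ∎

**Proof of Lemma B.1.** Condition on the same first-stage event. By (a), $\Delta$ belongs to the grid of Step 1, and the set $E$ chosen for $(B,B',\Delta)$ has $|E|\ge K$. Its pairs satisfy $0\le p_l-p_j\le2\Delta+2e_n\le3\Delta$.

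Let $T$ count the selected observations in lower cells with $V>v$. Let $T'$ count those in upper cells with $V>v+t$. By (b),
$$
\sqrt{\mathbb ET}-\sqrt{\mathbb ET'}\ge\frac{\mathbb ET-\mathbb ET'}{2\sqrt{\mathbb ET}}\ge\frac\gamma2\sqrt{nK/N}.
$$
A binomial variable satisfies $\mathbb E(\sqrt T-\sqrt{\mathbb ET})^2\le1$. So, with probability at least $1-\alpha/2$, all members of $\mathcal E$ have
$$
\sqrt T-\sqrt{T'}\ge\tfrac\gamma2\sqrt{nK/N}-4\sqrt{|\mathcal E|/\alpha}.\tag{B.1}
$$

Let $|b-\beta|\ge t/\eta$, and take the pair $(B,B')$ that the spanning property gives for $\theta=b-\beta$. At the threshold
$$
v_B(b):=v-\max_{j\in B}x_j(b-\beta),
$$
we have $L_E\ge T$ and $L'_E\le T'$. Thus all such $b$ are rejected simultaneously when the right side of (B.1) exceeds $q_n$. This proves the second claim.

For the first claim, use only these $|\mathcal E|$ matchings, and test each $b$ only at the thresholds $v_B(b)$. Treat $\beta$ in their definition as a fixed vector, so that they are nonrandom under every structure. The resulting set is honest with critical value $\{2\log(2|\mathcal E|/\alpha)\}^{1/2}$, and (B.1) applies as before. ∎

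**Completion of the proof of Proposition 3.1.** By nonlinearity and compactness of the unit sphere, the pairs of single cells $j<l$ are $\eta$-spanning for some $\eta>0$. Given $t>0$, take $v$ from (A.1), and let $\gamma$ be the left side there. Lemma B.1 applies with $\Delta=K=\tau=1$ for all large $n$. ∎

The next two lemmas yield the lower bounds. Given $b$ and a scalar $t_0$, put
$$
t_j:=x_j(b-\beta)-t_0,\qquad f_j:=g_j(\cdot+t_j).
$$
Thus $f_j$ is the density of $Y-x_jb+t_0$ on the event $D=1$ in cell $j$. Write $H^2(f,g):=\int(\sqrt f-\sqrt g)^2$.

**Lemma B.2.** *Let $0\le\tilde f_1\le\dots\le\tilde f_N$ have masses $p_1,\dots,p_N$. If $(n/N)\sum_jH^2(\tilde f_j,f_j)\le1/64$, then $R_n\ge|b-\beta|$.*

**Proof.** Lemma 2.1 gives a structure with slope $b$ and the same $p$, under which $\tilde f_j$ replaces $f_j$. The first-stage sample has the same law under both structures. Squared Hellinger distance is subadditive over independent observations, so the two laws of the data are within $1/8$ in total variation. Under the truth, an honest set therefore contains both $\beta$ and $b$ with probability at least $1-2\alpha-1/8\ge5/8$. ∎

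Let $\Psi(v):=\int_v^\infty(1+u^2)\phi(u)\,du$. For $v\ge0$, we have $\Psi(v)\asymp(1+v)\phi(v)$.

**Lemma B.3.** *Let the errors be Gaussian, with the $z_j$ in a fixed compact interval. Then $H^2(f_j,g_j)\le Ct_j^2$. Let $v_j\ge1$, with $|t_j|v_j$ sufficiently small. There is a density $\tilde f_j$ of mass $p_j$ that equals $g_j$ above $v_j$ and satisfies*
$$
|\log(\tilde f_j/g_j)(v)|\le C|t_j|(1+|v|),\qquad H^2(\tilde f_j,f_j)\le Ct_j^2\Psi(v_j).
$$

**Proof.** By (A.3), $(\partial_v\sqrt{g_j})^2\le C(1+v^2)\phi(v)$. The Cauchy–Schwarz inequality then gives the first claim, and also
$$
\int_{v_j}^\infty(\sqrt{f_j}-\sqrt{g_j})^2\le Ct_j^2\Psi(v_j-|t_j|)\le Ct_j^2\Psi(v_j).\tag{B.2}
$$
Define
$$
\tilde f_j:=f_j\mathbf 1_{(-\infty,v_j]}+g_j\mathbf 1_{(v_j,\infty)}+m_j\mathbf 1_{[0,1]},\qquad m_j:=\int_{v_j}^\infty(f_j-g_j).
$$
Its mass is $p_j$. Since $|m_j|\le|t_j|$ and $f_j\ge c$ on $[0,1]$, it is positive, and (A.3) gives the logarithmic bound. The interval $[0,1]$ contributes at most $Cm_j^2$ to $H^2(\tilde f_j,f_j)$. By Cauchy–Schwarz, $m_j^2$ is at most four times the left side of (B.2). ∎

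**Proof of Proposition 3.2.** Put $\omega(v):=\bar\Phi(w(v,z_k))$. For large $n$, let $v_*$ solve
$$
n\bar\Phi(v_*)\omega(v_*)^2=1,
$$
and write $\omega_*=\omega(v_*)$. We show that $R_n\asymp\omega_*/v_*$, and then evaluate this ratio.

*Upper bound.* The pairs $k\le j<l\le N$ are $\eta$-spanning for some $\eta>0$. For these pairs and $t\ge0$,
$$
(1-\omega_*)\bar\Phi(v_*)\le\bar G_j(v_*)\le\bar\Phi(v_*),\qquad\bar G_l(v_*+t)\le e^{-tv_*}\bar\Phi(v_*).
$$
Take $t=A\omega_*/v_*$ with $A\ge4$ fixed. For large $n$, we have $1-\omega_*-e^{-A\omega_*}\ge A\omega_*/4$. So Lemma B.1 applies with
$$
\Delta=K=1,\qquad\tau=\bar\Phi(v_*),\qquad\gamma=A\omega_*\sqrt\tau/4.
$$
Here $n\gamma^2=A^2/16$, which suffices for large $A$. For $\hat S_n$, define $v_*$ with $n/q_n^2$ in place of $n$.

*Lower bound.* By the definition of $k$, some unit vector $\theta$ makes $x_j\theta$ nondecreasing over $j>k$. Take $b=\beta-t\theta$, where $t=c_1\omega_*/v_*$ and $c_1$ is small. Choose $t_0$ so that $t_{k+1}=0$. Then $|t_j|\le Ct$ for all $j$.

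For $j>k$, set $\tilde f_j=f_j$. These functions are ordered by (A.4), and $\tilde f_{k+1}=g_{k+1}$. For $j\le k$, take $\tilde f_j$ from Lemma B.3 with $v_j=v_*$.

It remains to check that $\tilde f_j\le\tilde f_{j+1}$ for $j\le k$. This is immediate above $v_*$. By (A.2), $\log(g_{j+1}/g_j)$ decreases in $v$. On $[0,v_*]$ it is therefore at least
$$
\bar\Phi(w(v_*,z_j))-\bar\Phi(w(v_*,z_{j+1}))\ge\omega_*/2
$$
for large $n$. For $v\le0$, it is at least $c(1+|v|)$ by (A.3). In both ranges it exceeds the perturbations in Lemma B.3, which total at most $Ct(1+|v|)$.

Finally, $nt^2\Psi(v_*)\le Cc_1^2\,n\omega_*^2\bar\Phi(v_*)=Cc_1^2$. Lemma B.2 gives $R_n\ge t$.

*Evaluation.* Put $w_*=w(v_*,z_k)$. Since $\bar\Phi(v)\sim\phi(v)/v$, both $v_*$ and $w_*$ have order $\sqrt{\log n}$, and
$$
v_*^2/2+w_*^2=\log n-\tfrac32\log\log n+O(1).
$$
Substituting $v_*=(sw_*-z_k)/\rho$ gives
$$
\frac{w_*^2}2=a\log n-\frac{3a}2\log\log n+\frac{sz_k}{1+\rho^2}w_*+O(1).
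$$
Hence $w_*=\sqrt{2a\log n}+O(1)$. Since $\omega_*/v_*\asymp e^{-w_*^2/2}/\log n$, (3.1) follows. ∎

## Appendix C. Proofs for Section 4

Under Assumption 4.1, the $x_j$ and $z_j$ are uniformly bounded, so gaps in $z$ and in $p$ are comparable. Let $\delta_j:=\min_{l\ne j}|z_l-z_j|$. The next lemma uses the second-moment method familiar from pair correlations of polynomial values (Rudnick and Sarnak, 1998).

**Lemma C.1.** *Let Assumption 4.1 hold.*

*(a) $P(\delta_j\le y)\le CNy$ for all $j$ and $y>0$.*

*(b) For every $\varepsilon>0$, there are $C$ and $\eta>0$ with the following property. Let $N\ge C$ and $CN^{-2}\le\Delta\le1/C$. With probability at least $1-\varepsilon$, there is an $\eta$-spanning family of at most $2d$ pairs of dyadic cubes, of side at least $1/C$, such that each member contains at least $\min(N,N^2\Delta)/C$ disjoint pairs of cells with $\Delta\le z_l-z_j\le2\Delta$.*

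**Proof.** In the grid case, the coefficient density is bounded by a multiple of the standard Gaussian density. We may therefore prove both parts with independent standard Gaussian coefficients.

(a) With random support, use a union bound. On the grid, $z_l-z_j$ has standard deviation at least $|x_l-x_j|$. Hence
$$
P(\delta_j\le y)\le y\sum_{l\ne j}|x_l-x_j|^{-1}\le CNy,
$$
because $d\ge2$.

(b) *Reduction to counting.* For cubes $B,B'$, let $Z$ count the pairs $(j,l)\in B\times B'$ with $z_l-z_j\in[\Delta,2\Delta]$. Let $Z'$ count the couples of such pairs that share a cell. Turán's theorem says that a graph with $Z$ vertices and $Z'$ edges has an independent set of size at least $Z^2/(Z+2Z')$. It therefore suffices to obtain, with high probability,
$$
Z\ge cN^2\Delta,\qquad Z'\le CN^3\Delta^2\tag{C.1}
$$
for each member of a spanning family.

In each case below, we find $d$ pairs of points $(x,x')$ with linearly independent differences, and add their reversals. For some $\eta>0$, these $2d$ *anchor pairs* satisfy $|x'-x|\ge2\eta$ and $\max(x'-x)\theta\ge2\eta|\theta|$ for every $\theta$. Fix a dyadic partition into cubes of diameter at most $\eta/2$. For each anchor pair, choose any product $B\times B'$ whose closure contains it. The resulting family is $\eta$-spanning, and each $B$ is at distance at least $\eta$ from its $B'$.

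*Random support.* Let $\tilde X'$ be a conditionally independent copy of $\tilde X$ given $p(\tilde X)$. Their difference has nonsingular covariance, so we can take the anchor pairs from the support of $(\tilde X,\tilde X')$. Choose products $B\times B'$ of positive probability.

Let $\psi_B$ be the density of $\Phi^{-1}(p(\tilde X))$ on the event $\tilde X\in B$. It is bounded, and our choice gives $\int\psi_B\psi_{B'}>0$. By continuity of translation in $L^2$,
$$
\mathbb EZ=N(N-1)\Delta\Big\{\int\psi_B\psi_{B'}+o(1)\Big\}\qquad(\Delta\to0).
$$
Given one cell, another forms a counted pair with it with probability at most $C\Delta$. Hence $\mathbb EZ'\le CN^3\Delta^2$ and $\operatorname{Var}Z\le C(N^2\Delta+N^3\Delta^2)$. The inequalities of Chebyshev and Markov give (C.1).

*Grid: anchor pairs.* Consider interior points $x\ne x'$ with $z(x)=z(x')$ and $\nabla z(x)\ne0$. Almost surely, their differences span $\mathbb R^d$. Otherwise a nonzero linear function would be constant along all regular level surfaces, so all gradients of $z$ would be parallel. This has probability zero. Take the anchor pairs from this set, and fix a nonrandom $\eta$ that works with probability close to one.

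For $e=(x,x')$, put $\zeta(e):=z(x')-z(x)$, and define
$$
Q:=\Delta^{-1}\operatorname{Leb}\{e\in B\times B':\ \zeta(e)\in[\Delta,2\Delta]\}.
$$
At an anchor pair, $\zeta$ vanishes and has nonzero gradient. For small $\Delta$, one of the at most $4^d$ adjacent products therefore has $Q\ge c$. With probability close to one, both $c$ and the range of $\Delta$ can be taken nonrandom. Choose that product.

*Grid: second moments.* Fix any of the finitely many pairs of cubes at distance at least $\eta$. Let $e=(x,x')$ and $\tilde e=(y,y')$ be distinct points of $B\times B'$. We claim that the joint density of $(\zeta(e),\zeta(\tilde e))$ is at most $C/|e-\tilde e|$.

By symmetry, suppose that $|y-x|\ge|y'-x'|$. The cubic
$$
u\mapsto\prod_{\xi\in\{x,x',y'\}}\Big\langle u-\xi,\frac{y-\xi}{|y-\xi|}\Big\rangle
$$
has bounded coefficients. It vanishes at $x,x',y'$ and is at least $\eta^2|y-x|$ at $y$. Its coefficient vector is thus a direction that leaves $\zeta(e)$ unchanged and moves $\zeta(\tilde e)$ by at least $c|e-\tilde e|$. So the conditional standard deviation of $\zeta(\tilde e)$ given $\zeta(e)$ is at least $c|e-\tilde e|$. The standard deviation of $\zeta(e)$ is at least $\eta$, which proves the claim.

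Summing the claim over pairs that share a cell gives $\mathbb EZ'\le CN^3\Delta^2$, as in (a). Next consider the kernel
$$
\Delta^{-2}P\{\zeta(e)\in[\Delta,2\Delta],\ \zeta(\tilde e)\in[\Delta,2\Delta]\}.
$$
It is bounded by $C/|e-\tilde e|$. As $\Delta\to0$, it converges to a continuous function, uniformly away from the diagonal.

Put $Q_N:=Z/(N^2\Delta)$. Then $\mathbb EQ^2$ is the double integral of this kernel, and $\mathbb EQQ_N$ and $\mathbb EQ_N^2$ replace one or both integrals by Riemann sums. The region $0<|e-\tilde e|<r$ contributes $O(r^{2d-1})$ to each. The terms $e=\tilde e$ contribute $O(1/(N^2\Delta))$ to the last. All three expectations therefore have the same finite limit as $\Delta\to0$ and $N^2\Delta\to\infty$. Hence $\mathbb E(Q_N-Q)^2\to0$, and (C.1) follows. ∎

The pairs in Lemma C.1(b) have $c\Delta\le p_l-p_j\le\Delta$. Combining it with Lemma B.1, we obtain $R_n\le Ct$ with high design probability whenever condition (b) of Lemma B.1 holds, $\Delta$ is dyadic, and
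$$
C\max(N^{-2},n^{-1/2})\le\Delta\le1/C,\qquad n\gamma^2\min(1,N\Delta)\ge C.\tag{C.2}
$$
If (C.2) holds with $n/q_n^2$ in place of $n$, the same bound holds for $\hat S_n$. So it is enough to treat $R_n$.

**Proof of Proposition 4.1.** *Upper bound.* Let $\underline p>0$ be a fixed lower bound for the $p_j$. The measure $P(V\in\cdot\,,U\le\underline p)$ charges some unit interval. By subdividing it, we find $c_2>0$ such that every $t\le1$ has a $v$ with
$$
P(v<V\le v+t,\ U\le\underline p)\ge c_2t.
$$
Choose a dyadic $\Delta\in(c_2t/12,c_2t/6]$. If $0\le p_l-p_j\le3\Delta$, then
$$
\bar G_j(v)-\bar G_l(v+t)\ge c_2t-3\Delta\ge c_2t/2.
$$
So we may take $\tau=1$ and $\gamma=c_2t/2$. Condition (C.2) holds for $t=A\{n^{-1/2}+(nN)^{-1/3}+N^{-2}\}$, with $A$ large and then $n,N$ large.

*Lower bound.* Take $|b-\beta|=t$ and $t_0=0$, so that $|t_j|\le Ct$. For independent logistic errors, $g_j$ is $p_j$ times a fixed density whose logarithm is Lipschitz. Therefore
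$$
|\log(f_j/g_j)|\le Ct,\qquad H^2(f_j,g_j)\le Ct^2,\qquad\log(g_{j+1}/g_j)\ge c\max(\delta_j,\delta_{j+1}).
$$
Set $\tilde f_j=f_j$ if $\delta_j\ge At$, and $\tilde f_j=g_j$ otherwise. For large $A$, these functions are ordered, and
$$
\frac1N\sum_jH^2(\tilde f_j,f_j)\le\frac{Ct^2}N\#\{j:\delta_j<At\}.
$$
By Lemma C.1(a), the right side has mean at most $Ct^2\min(1,Nt)$. It is zero with probability at least $1-CN^2t$. Hence Lemma B.2 applies with high probability when $t$ is a small multiple of $\max\{n^{-1/2},(nN)^{-1/3},N^{-2}\}$. ∎

**Proof of Proposition 4.2.** Let $[\underline z,\bar z]$ contain all the $z_j$. Put $\kappa:=s^2/\rho^2$, so that $\rho^2/(1+\rho^2)=1/(2+\kappa)$. Define $\kappa'>\kappa>\kappa''>0$ by $a'=1/(2+\kappa')$ and $a''=1/(2+\kappa'')$. Decreasing $a''$ if necessary, we may assume that $\kappa''\ne1$. As $v\to\infty$, uniformly in $z\in[\underline z,\bar z]$,
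$$
\log\phi(w(v,z))=-v^2/(2\kappa)+O(v).\tag{C.3}
$$

*Upper bound.* Let $t\le1$, and let $v\ge1$ be large enough that $w(v,\underline z)\ge0$. For $0\le p_l-p_j\le3\Delta$,
$$
\bar G_j(v)-\bar G_j(v+t)\ge\tfrac12(1-e^{-tv})\bar\Phi(v)\ge\tfrac t4\bar\Phi(v).
$$
By (C.3), we also have
$$
\bar G_l(v+t)-\bar G_j(v+t)\le C\Delta\,\phi(w(v,\underline z))\bar\Phi(v)\le C\Delta\,\bar\Phi(v)^{1+1/\kappa'}.
$$
Choose $v$ with $\bar\Phi(v)=c\min(1,t/\Delta)^{\kappa'}$, for a small $c$. Then condition (b) of Lemma B.1 holds with $\tau=\bar\Phi(v)$ and $\gamma=t\sqrt\tau/8$. The second part of (C.2) becomes
$$
nt^2\min(1,t/\Delta)^{\kappa'}\min(1,N\Delta)\ge C.
$$

If $n>N^2$, take $\Delta$ to be a large multiple of $1/N$ and $t=AN^{-1}(N^2/n)^{a'}$. If $n>N^5$, we may instead take $\Delta$ to be a large multiple of $N^{-2}$ and $t=AN^{-2}(N^5/n)^{a'}$. Since $1-2a'=a'\kappa'$, both choices satisfy (C.2) for large $A$. These give the second and fourth cases of $r_{a'}$. Proposition 4.1 gives the other two.

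*Lower bound.* By (A.2), (A.3) and (C.3), for all $v$,
$$
\log\frac{g_{j+1}(v)}{g_j(v)}\ge c\max(\delta_j,\delta_{j+1})(1+|v|)\Psi(v)^{1/\kappa''}.\tag{C.4}
$$
Take $|b-\beta|=t$ small and $t_0=0$, and fix a large $A$. If $(At/\delta_j)^{\kappa''}>\Psi(1)$, set $\tilde f_j=g_j$. Otherwise define $v_j\ge1$ by
$$
\Psi(v_j)=(At/\delta_j)^{\kappa''},
$$
and take $\tilde f_j$ from Lemma B.3. That lemma applies because $v_j\le C\sqrt{\log(1/t)}$.

For $v\le v_j$, (C.4) shows that the log-ratio between $g_j$ and either neighbour is at least $cAt(1+|v|)$ in absolute value. For large $A$, this is more than twice the perturbation allowed by Lemma B.3. Above $v_j$ there is no perturbation. Hence the $\tilde f_j$ are ordered, and
$$
\frac1N\sum_jH^2(\tilde f_j,f_j)\le Ct^2\Sigma(t),\qquad\Sigma(t):=\frac1N\sum_j\min(1,t/\delta_j)^{\kappa''}.
$$

We always have $\Sigma(t)\le1$. Integrating Lemma C.1(a) gives
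$$
\mathbb E\Sigma(t)\le C(Nt)^{\min(\kappa'',1)}.
$$
The same lemma gives $\min_j\delta_j\ge cN^{-2}$ with high probability. On that event,
$$
\Sigma(t)\le C(N^2t)^{\kappa''}\Sigma(cN^{-2}),
$$
and $\mathbb E\Sigma(cN^{-2})\le C/N$ when $\kappa''>1$.

Put $r=r_{a''}$. In each of the four cases defining $r$, these bounds and Markov's inequality give $nr^2\Sigma(r)\le C$ with high probability. Since $\Sigma$ is nondecreasing, $t=c_3r$ satisfies $nt^2\Sigma(t)\le Cc_3^2$ for $c_3\le1$. For small $c_3$, Lemma B.2 gives $R_n\ge c_3r_{a''}$. ∎
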